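# Kitahara–Mizuno's bound exceeds the number of basic feasible solutions of a random linear program in proportional dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitahara and Mizuno bounded the number of basic feasible solutions visited by the simplex algorithm in terms of $\gamma/\delta$, where $\delta$ and $\gamma$ are the smallest and largest positive components of basic feasible solutions. Kuno, Sano and Tsuruda asked how large this bound is for general linear programs. We answer their question for a uniformly random bounded feasible set, normalized at its analytic center, with $m$ equations, $n$ variables and $m/n$ tending to a constant in $(0,1)$. If $N$ is the total number of basic feasible solutions, then $N\delta\sqrt{\log n}$ converges in distribution to an exponential variable with an explicit mean, and $\gamma/\delta$ has order $N\sqrt{n\log n}$ in probability. Hence, with probability tending to one, the bound is larger than $N$ itself, however the variables are rescaled.

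**Key words:** Linear programming, simplex algorithm, basic feasible solutions, random polytopes, Poisson approximation.

## 1 Introduction

Few upper bounds on the work of the simplex algorithm apply both to every linear program and to a pivoting rule in actual use. One is due to Kitahara and Mizuno [10], who generalized Ye's analysis of Markov decision problems [17]. For a standard-form problem with $m$ equations and $n$ variables, let $\delta$ and $\gamma$ be the smallest and largest positive components of its basic feasible solutions. Under the largest coefficient or the largest improvement rule, the algorithm visits at most
$$U=n\lceil (m\gamma/\delta)\log(m\gamma/\delta)\rceil$$
different basic feasible solutions. On a variant of the Klee–Minty cube, the number of iterations under the former rule equals $\gamma/\delta$ [9].

Kuno, Sano and Tsuruda [11] asked how large $U$ is when no structure is assumed. They proved that finding $\delta$ is NP-hard, and then evaluated a smaller surrogate of $U$ on 20 Netlib problems. The surrogate greatly overestimated the number of iterations, although it stayed far below McMullen's bound $V(m,n)$ on the number of vertices [13]. Does $U$, on a typical problem, improve on the trivial bound given by the actual number $N$ of basic feasible solutions?

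We show that it does not. Draw the feasible set uniformly from the bounded ones whose analytic center is the all-ones vector, and let $m/n$ converge to a constant in $(0,1)$. Then, for an explicit constant $t>0$,
$$2t^2\sqrt{\pi\log n}\;N\delta\ \longrightarrow\ \mathrm{Exp}(1)$$
in distribution, and $U$ has order $n^{7/2}\sqrt{\log n}\,N$ in probability. With probability tending to one, even the bare ratio $\gamma/\delta$ exceeds $N$ under every scaling of the variables. Sharpening the other factors in $U$ therefore cannot make it informative on these problems.

The closest earlier result is by Rademacher and Shu [14, Theorem 1.3]. They showed that the vertex–facet distance of a Gaussian polytope in proportional dimensions is exponentially small with probability bounded away from zero. This distance has the same order as $\delta$, so our theorem determines its order as well. Shmalo [16] found the exponential rate of the least singular value over all square submatrices of a Gaussian matrix, a problem with no feasibility condition. Both papers expose one Gaussian vector last and compare pairs of bases, as we do. Our Poisson limit is analogous to the one for random number partitioning [5]. The formula we use for $\mathbb EN$ is classical [1, 3]; see [6, 12] for its asymptotics.

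Section 2 defines the model and estimates the correlation between two vertices. Section 3 determines the sizes of $\gamma$ and $\delta$. Section 4 compares $U$ with $N$ and $V(m,n)$.

## 2 Vertices of a random linear program

Consider the problem
$$\text{minimize } c^{\mathsf T}x\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has full row rank. The objective plays no role below. Put $d=n-m$, $r=m-1$, $\alpha=m/n$ and $\rho=d/n$, and let $e$ be the all-ones vector.

Suppose that the feasible set $P$ is bounded and contains a positive point. Divide each variable by its value at the analytic center, the maximizer of $\sum_j\log x_j$ over $P$. Then $e$ is feasible and, by the optimality condition, lies in the row space of $A$. Thus $P=(e+L)\cap\mathbb R^n_+$ for a $d$-dimensional subspace $L=\ker A$ of $e^\perp$, and every such subspace occurs. We take $L$ uniformly distributed. Equivalently,
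$$A=\begin{bmatrix}e^{\mathsf T}\\ G\end{bmatrix},\qquad b=Ae, \tag{2}$$
where $G=[g_1,\dots,g_n]$ is an $r\times n$ Gaussian matrix, meaning that its entries are independent and standard normal.

**Throughout, the problem is drawn from (2), $n\to\infty$, and $\alpha$ converges to a limit in $(0,1)$.** The letters $c,C$ denote positive constants depending only on this limit, and "w.h.p." means with probability tending to one.

We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\xi,\xi_i$ for independent standard normal variables. The length of a standard normal vector in $\mathbb R^k$ is $\chi_k$. Its mean $\mu_k$ satisfies $\mu_k\mu_{k+1}=k$ and $\mu_k\sim\sqrt k$.

Let $\operatorname{vol}(M|T)$ be the factor by which a linear map $M$ multiplies volumes in a subspace $T$. If $M$ is Gaussian with $k$ rows and $\dim T=l\le k$, Gram–Schmidt orthogonalization expresses this factor as a product of independent variables $\chi_k,\dots,\chi_{k-l+1}$.

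We use Rice's formula [2, Theorems 6.2 and 6.4]. Let $\zeta$ be a random map from an open subset of $\mathbb R^k$ to $\mathbb R^k$, smooth in its argument and linear in $G$. Suppose that each $\zeta(y)$ has a density $p_y$ and that almost surely no zero of $\zeta$ is singular. Then, for $F\ge0$,
$$\mathbb E\sum_{\zeta(y)=0}F(y,G)=\int p_y(0)\,\mathbb E\big[|\det\zeta'(y)|\,F(y,G)\ \big|\ \zeta(y)=0\big]\,dy. \tag{3}$$
Both sides define measures, so the formula extends from continuous to measurable $F$.

### DISTRIBUTION OF ONE VERTEX

For a set $B$ of $m$ indices with complement $S$, put
$$H_B=\{x: e^{\mathsf T}x=n,\ x_S=0\},\qquad T_B=\{y:e^{\mathsf T}y=0,\ y_S=0\}.$$
We always write $v=x-e$. The basic solution $x^B$ is the zero of $x\mapsto Gv$ on $H_B$.

Let $\Pi_v$ be the orthogonal projection onto $v^\perp$. Since $\operatorname{dist}(v,T_B)=h:=\sqrt{nd/m}$, the singular values of $\Pi_v$ on $T_B$ are $1,\dots,1,h/|v|$. For $k\in\{0,1\}$ and a Gaussian matrix $\hat G$ with $r+k$ rows, we therefore have
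$$\Delta_k(x):=\mathbb E\operatorname{vol}(\hat G\Pi_v|T_B)=\frac h{|v|}\,\mu_{k+1}\cdots\mu_{k+r}. \tag{4}$$
Conditioning on $Gv=0$ replaces $G$ by $G\Pi_v$. By (3), $x^B$ has density $(2\pi)^{-r/2}|v|^{-r}\Delta_0(x)$, which is proportional to $|v|^{-m}$. In particular, (1) is almost surely nondegenerate.

There is a convenient way to sample this density. Let $\tau$ be centered normal with variance $1/d$, and put $y_i=\tau+\xi_i$ for $i\in B$ and $y_S=0$. The density of $(\tau,y_B)$ is proportional to $\exp(-|y-\tau e|^2/2)$. Hence that of $y_B$ is proportional to $\exp(-\operatorname{dist}(y,\mathbb Re)^2/2)$.

Substitute $y=\lambda x$ with $x\in H_B$. The volume element is proportional to $|\lambda|^{m-1}d\lambda\,dx$. So $x$ has the law of $x^B$, and $|\lambda||v|$ is an independent $\chi_m$ variable. As $x$ is feasible when the $y_i$, $i\in B$, have a common sign,
$$\nu:=\mathbb EN=2\binom nm\sqrt{\frac d{2\pi}}\int e^{nf(\tau)}d\tau,\qquad f(\tau)=\alpha\log\Phi(\tau)-\frac{\rho\tau^2}2. \tag{5}$$

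We have $-1\le f''\le-\rho$. The maximizer $t>0$ of $f$ is determined by
$$\alpha\varphi(t)=\rho\,t\,\Phi(t). \tag{6}$$
Consequently
$$\nu=\Theta(e^{n\Psi}/\sqrt n),\qquad \Psi=-\alpha\log\alpha-\rho\log\rho+f(t).$$
Evaluating $f$ at $0$ when $\alpha\le1/2$, and at $\Phi^{-1}(\alpha)$ otherwise, gives $\Psi\ge\min\{\alpha,\rho\}\log2$. Thus $\nu$ is exponentially large.

Define the *typical vertex* $X$ by $\mathbb E\sum_xF(x)=\nu\,\mathbb EF(X)$, where the sum is over the vertices of $P$. The preceding argument shows how to generate it:

- Choose $B$ uniformly, and choose $\tau$ with density proportional to $e^{nf}$.
- Draw the $y_i$, $i\in B$, independently from $\mathcal N(\tau,1)$ conditioned to be positive.
- Put $y_S=0$, $\lambda=e^{\mathsf T}y/n$ and $X=y/\lambda$.

The variable $\sqrt n(\tau-t)$ has uniformly subgaussian tails. By (6), $\lambda$ differs from $\alpha(t+\varphi(t)/\Phi(t))=t$ by $O(n^{-1/2})$ in probability.

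Call a nonnegative $x\in H_B$ *good* if the following hold, with suitable constants $c_0,C_0$.

- **(G1)** $\big||v|^2-\alpha n/t^2\big|\le n^{2/3}$ and $\sum_iv_i^4\le C_0n$.
- **(G2)** At least $c_0n$ components of $x$ lie in $[1,2]$.
- **(G3)** The $m+1$ numbers $0$ and $x_i$ ($i\in B$) differ pairwise by at least $n^{-3}$.

For $X$, the first two conditions follow from $\lambda|v|=\chi_m$ and the law of large numbers. The third follows from a union bound, because the $y_i$ have bounded densities when $\tau$ is near $t$. We have obtained:

**Lemma 2.1** *The typical vertex is good w.h.p.*

### CORRELATION OF TWO VERTICES

For $x\in H_B$ and $x'\in H_{B'}$, let $q$ be the cosine of the angle between $v$ and $v'$.

**Lemma 2.2** *Fix a good $x\in H_B$, and let $x'$ be a typical vertex with basis $B'$. For every $K\ge0$,*
$$\mathbb E\big[(1-q^2)^{-m/2};\ B'\ne B,\ \sqrt n|q|\ge K\big]\le Ce^{-cK^2}.$$

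*Proof.* We may assume $K\le\sqrt n$. Consider the measure on triples $(y,\tau,\theta)$ with density
$$(2\pi)^{-n/2}\exp(-|y-\tau e-\theta x|^2/2),$$
where $\tau,\theta\in\mathbb R$ and $y$ ranges over the cones $\mathbb R_+^{B'}$ with $B'\ne B$. Integrating out $y$ gives $F(\tau e+\theta x)$, where
$$F(p)=\sum_{B'\ne B}\ \prod_{i\in B'}\Phi(p_i)\prod_{i\notin B'}\varphi(p_i).$$

Alternatively, write $y=\lambda x'$. The distance from $y$ to the span of $e$ and $x$ is $\lambda|v'|\sqrt{1-q^2}$. Integrating out $\tau,\theta,\lambda$ shows that the marginal of $x'$ is the law of the typical vertex, restricted to $B'\neq B$ and multiplied by
$$\frac{\sqrt{2\pi}F_0}{|v|}(1-q^2)^{-m/2},\qquad F_0=\binom nm\int\Phi(\tau)^m\varphi(\tau)^d\,d\tau.$$
Given $x'$, the variable $|v|\theta$ has the law of $\chi_mq/\sqrt{1-q^2}+\xi$. Hence $\sqrt n|q|\ge K$ implies $|\theta|\ge cK/\sqrt n$ with conditional probability at least $1/4$. The expectation in the lemma is therefore at most
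$$\frac{C\sqrt n}{F_0}\iint_{|\theta|\ge cK/\sqrt n}F(\tau e+\theta x)\,d\tau\,d\theta. \tag{7}$$

Put $M(s)=\Phi(s)+\varphi(s)/t$. Since $M'(s)=\varphi(s)(1-s/t)$, we have
$$M(s)\le M(t)\exp(-c\min\{1,(s-t)^2\}).$$
Let $M_0=t^dM(t)^n$. Equation (6) gives $\Phi(t)=\alpha M(t)$ and $\varphi(t)=\rho tM(t)$, so $F_0=\Theta(M_0/n)$. Moreover,
$$F(p)\le t^d\prod_iM(p_i)\cdot\Pr\Big(\sum_i\beta_i=d\Big),$$
where the $\beta_i$ are independent Bernoulli variables with means $\varphi(p_i)/(tM(p_i))$.

Take $p=\tau e+\theta x$ and $\varrho^2=(\tau-t)^2+\theta^2$. By (G2), we can form $cn$ disjoint pairs $i,j$ with $x_i=0$ and $x_j\in[1,2]$. Each pair satisfies $(p_i-t)^2+(p_j-t)^2\ge c\varrho^2$. If $\varrho\le1$, the $d$ variables $\beta_i$ with $i\in S$ have a common mean bounded away from $0$ and $1$, so the last probability is at most $C/\sqrt n$. Thus
$$F(p)\le CM_0n^{-1/2}e^{-cn\varrho^2}\quad(\varrho\le1),\qquad F(p)\le M_0e^{-cn}\quad(\varrho\ge1).$$

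Finally, suppose $\varrho\ge n^6$. By (G3), the complement of each $B'\neq B$ contains indices $i,j$ with $|x_i-x_j|\ge n^{-3}$. As $x_i,x_j\le n$, one of $|p_i|,|p_j|$ is at least $cn^{-4}\varrho$. Therefore $F(p)\le2^n\exp(-cn^{-8}\varrho^2)$.

Use these three estimates on $\varrho\le1$, on $1\le\varrho\le n^6$ and on $\varrho\ge n^6$, respectively. Since $M_0\ge e^{-Cn}$, they bound (7) by $Ce^{-cK^2}+Ce^{-cn}$. ∎

Now let $x,x'$ be good, with $B\ne B'$. The space $T_B+\mathbb Rv$ consists of the vectors in $e^\perp$ that are constant on $S$. Hence
$$\operatorname{dist}(v',T_B+\mathbb Rv)^2=\sum_{i\in S}(v'_i-\bar v'_S)^2, \tag{8}$$
where $\bar v'_S$ is the average over $S$. By (G3) this is at least $n^{-6}/2$, and so
$$1-q^2\ge cn^{-7}. \tag{9}$$

Let $\Pi$ be the orthogonal projection onto $\{v,v'\}^\perp$. With $\hat G$ as in (4), define
$$\Delta_k(x,x')=\mathbb E\big[\operatorname{vol}(\hat G\Pi|T_B)\operatorname{vol}(\hat G\Pi|T_{B'})\big],\qquad R_k=(1-q^2)^{-m/2}\frac{\Delta_k(x,x')}{\Delta_k(x)\Delta_k(x')}.$$
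Set $R_k=0$ if $B=B'$ or if either point is not good.

**Lemma 2.3** *For two independent typical vertices and $k\in\{0,1\}$,*
$$\mathbb ER_k\le1+o(1),\qquad \mathbb E[R_k;\ |q|\ge n^{-1/4}]\le e^{-c\sqrt n}.$$

*Proof.* We have $\operatorname{vol}(\Pi|T_B)=Jh/|v|$, where
$$J=\operatorname{dist}(v',T_B+\mathbb Rv)/\operatorname{dist}(v',\mathbb Rv)\le1.$$
Define $J'$ symmetrically, and let $\ell=\max\{|B\setminus B'|-2,0\}$.

Choose an $\ell$-dimensional space $Q$ of vectors supported on $B\setminus B'$ and orthogonal to $e$ and $v$. These vectors are also orthogonal to $v'$ and $T_{B'}$. Hence $Q\subseteq\Pi T_B$ and $Q\perp\Pi T_{B'}$. Choose $Q'$ symmetrically.

Apply Gram–Schmidt to the two volumes, taking $Q$ and $Q'$ last. The last $\ell$ factors of each volume are independent of all the other factors. Take their expectations, and apply the Cauchy–Schwarz inequality to the rest. This gives
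$$R_k\le(1-q^2)^{-m/2}JJ'D,\qquad D=\prod_{i=k+\ell+1}^{k+r}\frac i{\mu_i^2}=\frac{\mu_{k+r+1}}{\mu_{k+\ell+1}}\le C\sqrt n.$$
The second assertion now follows from Lemma 2.2.

For the first, condition on both vertices being good and on their multisets of components. Their relative order is then a uniformly random permutation. By (G1) and the combinatorial central limit theorem [4], $\sqrt nq$ converges in distribution to $\xi$. Chebyshev's inequality, (G1) and (8) give $J^2,J'^2\to\rho$ and $\ell/n\to\alpha\rho$ in probability. Thus $JJ'D\to\sqrt\rho$ in probability.

On the event $\ell\ge\alpha\rho n/2$, the factor $D$ is bounded. For fixed $K$, the part of this event with $\sqrt n|q|\le K$ contributes, by bounded convergence, at most
$$\sqrt\rho\;\mathbb Ee^{\alpha\xi^2/2}+o(1)=1+o(1).$$
The remaining part contributes at most $Ce^{-cK^2}$, by Lemma 2.2.

The event $\ell<\alpha\rho n/2$ has probability at most $e^{-cn}$, by the hypergeometric tail bound. On it, either $R_k\le C\sqrt ne^{\sqrt n}$ or $|q|\ge n^{-1/4}$, so its contribution is $o(1)$. Letting $K\to\infty$ finishes the proof. ∎

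Apply (3) to $(x,x')\mapsto(Gv,Gv')$. For any $F\ge0$, it gives
$$\mathbb E\sum_{x\ne x'\text{ good vertices}}\frac{F(x,x')}{\sqrt{1-q^2}}=\nu^2\,\mathbb E[R_0F]. \tag{10}$$
Thus the number of good vertices has mean $(1-o(1))\nu$ and second moment at most $(1+o(1))\nu^2$. The other vertices have expected number $o(\nu)$. Hence
$$N/\nu\to1\quad\text{in probability}. \tag{11}$$
We use (11) only to restate results in terms of $N$. The analysis of $\delta$ needs the singular weight in (10) and the case $k=1$ of Lemma 2.3.

## 3 How large the ratio of $\gamma$ to $\delta$ is

### SIZE OF THE VALUE $\gamma$

We use the standard fact [7] that the singular values of an $n\times k$ Gaussian matrix, $k\le n$, lie within $\sqrt k+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$. The next lemma is a variant of Kashin's theorem [8].

**Lemma 3.1** *Let $H$ be an $n\times k$ Gaussian matrix, with $k/n$ converging to a limit in $(0,1)$. W.h.p., every $z$ in the span of $e$ and the columns of $H$ satisfies $\|z\|_1\ge c\sqrt n|z|$.*

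*Proof.* W.h.p. $\|H\|\le3\sqrt n$. Write $z=se+Hy$. If $|s|\ge4|y|$, then $\|z\|_1\ge n|s|/4$ and $|z|\le2\sqrt n|s|$.

Otherwise normalize so that $|y|=1$ and $|s|\le4$, which gives $|z|\le7\sqrt n$. For fixed $(s,y)$,
$$\Pr(\|z\|_1\le5\epsilon n)\le(2\pi)^{-n/2}(10\epsilon n)^n/n!\le(11\epsilon)^n.$$
Take $\epsilon$-nets for $s$ and $y$, with at most $(9/\epsilon)(3/\epsilon)^k$ pairs in all. For a small constant $\epsilon$, w.h.p. $\|z\|_1>5\epsilon n$ at all these pairs. Rounding to the nets changes $\|z\|_1$ by at most $4\epsilon n$, so $\|z\|_1\geq\epsilon n$ for every $(s,y)$. ∎

Let $\gamma_j=\max\{x_j:x\in P\}$, so that $\gamma=\max_j\gamma_j$.

**Theorem 3.2** *In the model (2), w.h.p. $c\sqrt n\le\gamma_j\le C\sqrt n$ for all $j$.*

*Proof.* Lemma 3.1 applies to $\mathbb Re+L$ with $k=d$, and to $L^\perp$ with $k=r$. Every $x\in P$ has $\|x\|_1=n$, so $|x|\le C\sqrt n$. By linear programming duality,
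$$\max\{v_j:v\in L,\ |v_i|\le1\ (i\ne j)\}=\min\Big\{\sum_{i\ne j}|z_i|:z\in L^\perp,\ z_j=1\Big\}\ge c\sqrt n-1.$$
A maximizer $v$ gives the feasible point $e+v$. ∎

### SIZE OF THE VALUE $\delta$

With $t$ given by (6) and $\nu$ by (5), put
$$\delta_*=\frac1{2t^2\nu\sqrt{\pi\log n}}.$$

**Theorem 3.3** *In the model (2), with $m/n$ converging to a limit in $(0,1)$, we have $\Pr(\delta>s\delta_*)\to e^{-s}$ for every $s>0$. The same holds with $N$ in place of $\nu$.*

Small components occur in clusters. If $b$ is very close to the cone spanned by $m-1$ columns, many choices of an $m$th column give a nearly degenerate vertex. We therefore count only the best choice.

For a feasible basis $B$ and $j\in B$, write the $j$th row of the dictionary as
$$x_j=x_j^B-\sum_{i\in S}z_ix_i.$$
Call $(B,j)$ *critical* if $z_i\le1$ for all $i\in S$. Let $Z(s)$ be the number of critical pairs with $x_j^B\le s\delta_*$.

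A pair attaining $\delta$ is critical. Indeed, if some $z_i>1$, bringing $x_i$ into the basis would give it a positive value at most $\delta/z_i$. Thus
$$\delta\le s\delta_*\iff Z(s)\ge1. \tag{12}$$

**Lemma 3.4** *For fixed $s>0$, $\mathbb EZ(s)\le s+o(1)$.*

*Proof.* Fix $B$, $j\in B$ and $i_0\in B\setminus\{j\}$, and condition on $x^B=x\ge0$. By (3), the law of $G$ becomes that of $G\Pi_v$ weighted by its volume on $T_B$.

Let $u$ be a unit normal to the affine hull of the columns $g_i$, $i\in B\setminus\{j\}$, oriented so that $w=u^{\mathsf T}(g_j-g_{i_0})>0$. Then $z_i=u^{\mathsf T}(g_i-g_{i_0})/w$. Substituting the feasible point $e$ into the dictionary shows that the average of the $z_i$ over $S$ is $(x_j-1)/d$.

Vectors supported on $S$ with zero sum are orthogonal to $v$ and $T_B$. The restriction of $G$ to them therefore remains Gaussian and independent of $u$ and $w$. Consequently $z_i$, $i\in S$, have the joint law of
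$$(x_j-1)/d+(\xi_i-\bar\xi)/w,$$
where $\bar\xi$ is the average of the $d$ variables $\xi_i$.

Before weighting, $w$ has the law of $\kappa|\xi|$ and is independent of the restriction of $G$ to $T_{B\setminus\{j\}}$. Here
$$\kappa=\operatorname{dist}(e_j-e_{i_0},\,T_{B\setminus\{j\}}+\mathbb Rv)\le\sqrt{1+1/r},$$
and $e_j$ is the $j$th unit vector. The weight is $w$ times a function of that restriction. After weighting, $w$ thus has the law of $\kappa\chi_2$.

Put $\beta=(1+1/d)\sqrt{1+1/r}$. The conditional probability that $(B,j)$ is critical is at most
$$\Pr(\bar\xi>n^{-1/3})+\int_0^\infty\Phi(\beta y+n^{-1/3})^d\,ye^{-y^2/2}\,dy.$$
The first term and the integral beyond $y_0=\sqrt{2\log n}$ are $O(1/n)$. On $[0,y_0]$,
$$ye^{-y^2/2}\le(1+o(1))\sqrt{2\pi}\,y_0\,\varphi(\beta y+n^{-1/3}).$$
The probability is therefore at most $(1+o(1))\,2\sqrt{\pi\log n}/d$, uniformly in $x$.

Next put $\epsilon=s\delta_*$. In the construction of the typical vertex, $X_j\le\epsilon$ means $y_j\le\epsilon\sum_{i\ne j}y_i/(n-\epsilon)$. The multiplier of $\epsilon$ differs from $t$ by $o(1)$ in probability and has bounded moments. Given $\tau$, the density of $y_j$ is $\varphi(y-\tau)/\Phi(\tau)\le C(1+|\tau|)$. Uniform integrability and (6) give
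$$\Pr(X_j\le\epsilon\mid j\in B)=(1+o(1))\,\epsilon t\varphi(t)/\Phi(t)=(1+o(1))\,\epsilon\rho t^2/\alpha.$$
Multiplying the two estimates by $m\nu$ proves the lemma. ∎

**Lemma 3.5** *Fix $0<s<s'$. There are random variables $W$, converging in distribution to the Poisson law with mean $s$, such that $Z(s')\ge W$ w.h.p.*

*Proof.* **Step 1: Removing one equation.** Write $G$ as $G^\circ$ followed by a last row $a^{\mathsf T}$. Dropping that row gives a polytope $P^\circ$ from the model (2) with $m-1$ equations. All of Section 2 applies to $P^\circ$, and its parameters $\alpha,t$ differ from ours by $O(1/n)$. By (5) and (6), its expected number of vertices is
$$\nu^\circ=\frac{m\nu}{\sqrt{d(d+1)}}\ \mathbb E\frac{\sqrt{2\pi}\varphi(\tau)}{\Phi(\tau)}=(1+o(1))\sqrt{2\pi}\,t\nu. \tag{13}$$

Let $x$ be a vertex of $P^\circ$ with basis $I$, and let $\Gamma$ be the restriction of $G^\circ$ to $T_I$. For $j\notin I$, let $z^j$ be the edge direction supported on $I\cup\{j\}$ with $z^j_j=1$, and put $w_j(a)=a^{\mathsf T}z^j$. On the affine hull of $P^\circ$, the removed equation reads
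$$a^{\mathsf T}v+\sum_{j\notin I}w_j(a)\,x'_j=0 \tag{14}$$
in the variable point $x'$.

Let $a_T$ be the projection of $a$ onto $T_I$, and define
$$Y(x,a)=\sqrt{1+|\Gamma^{-\mathsf T}a_T|^2}=\operatorname{vol}\Big(\begin{bmatrix}G^\circ\\a^{\mathsf T}\end{bmatrix}\Big|\,T_I\Big)\Big/|\det\Gamma|. \tag{15}$$
This function is at least $1$ and is $\|\Gamma^{-1}\|$-Lipschitz in $a$.

Expose $a$ in two rounds:
$$a=\sqrt{1-\eta^2}\,a'+\eta a'',\qquad\eta=n^{10}/\nu,$$
where $a',a''$ are independent standard normal vectors. Call a good vertex $x$ of $P^\circ$ *regular* if:

- **(R1)** $\|\Gamma^{-1}\|\le n^2$.
- **(R2)** $|a'^{\mathsf T}v|\le\eta|v|\log n$.
- **(R3)** Both $\max_jw_j(a')$ and $\max_j(-w_j(a'))$ are at least $(\sqrt{2\log n}-1)Y(x,a')$.

Let $\psi(x)$ be the density of $\mathcal N(0,\eta^2|v|^2)$ evaluated at $a'^{\mathsf T}v$, and put
$$\Lambda=\sum_{x\text{ regular}}\psi(x)Y(x,a').$$

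**Step 2: $\Lambda/(t\nu^\circ)\to1/2$ in probability.** We first compute the mean.

Condition (R3) costs only a factor $1-o(1)$. To see this, fix $I$ and condition on the columns in $I$, and on the sum of the other columns, of $G^\circ$ with the row $a'^{\mathsf T}$ appended. These data determine $x$, $\psi$, $Y$, (R1) and (R2). The number $w_j(a')$ is $a'_j$ minus an affine function of the $j$th column of $G^\circ$, with gradient $\Gamma^{-\mathsf T}a'_T$. Hence the $w_j(a')$ have the conditional law of
$$-a'^{\mathsf T}v/(d+1)+Y(x,a')(\xi_j-\bar\xi).$$
Under (R2) the first term is $o(1)$, so (R3) holds with conditional probability $1-o(1)$.

Under (R1) and (R2), $Y(x,a')=(1+o(1))Y(x,\Pi_va')$. Given $G^\circ$, the vector $\Pi_va'$ is independent of $a'^{\mathsf T}v$, and
$$\mathbb E[\psi(x);\text{(R2)}\mid G^\circ]=\frac{1-o(1)}{\sqrt{2\pi}|v|}.$$
By (15), the weight $Y(x,\Pi_va')$ turns $\Delta_0(x)$ into $\Delta_1(x)$ in Rice's formula. For $P^\circ$, their ratio is $\mu_{m-1}/\mu_1\sim\sqrt{\pi\alpha n/2}$.

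Condition (R1) also costs only a factor $1-o(1)$. An $l\times l$ Gaussian matrix has inverse norm above $K$ with probability at most $2.35\sqrt l/K$ [15, Theorem 3.3]. Since $h/|v|\ge c$, (R1) fails for $G^\circ\Pi_v$ with probability $O(n^{-3/2})$. The volume defining $\Delta_1(x)$ has second moment $O(\sqrt n)\Delta_1(x)^2$. By Cauchy–Schwarz, the relative loss is $O(n^{-1/2})$.

Lemma 2.1 and (G1) now give
$$\mathbb E\Lambda=(1+o(1))\,\nu^\circ\cdot\frac t{\sqrt{2\pi\alpha n}}\cdot\sqrt{\frac{\pi\alpha n}2}=(1+o(1))\,\frac{t\nu^\circ}2.$$

For the second moment, take distinct regular vertices $x,x'$. By (9) and (R2), $a'-\Pi a'$ is exponentially small. We may therefore replace $a'$ by $\Pi a'$ in both factors $Y$, at the cost of a factor $1+o(1)$. The product $\psi(x)\psi(x')$ depends only on $a'-\Pi a'$, which is independent of $\Pi a'$. Bounding the joint density of $(a'^{\mathsf T}v,a'^{\mathsf T}v')$ by its maximum gives
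$$\mathbb E[\psi(x)\psi(x')\mid G^\circ]\le\frac1{2\pi|v||v'|\sqrt{1-q^2}}.$$
Now drop (R1)–(R3) and apply (3). By (15), the two factors $Y$ turn $\Delta_0(x,x')$ into $\Delta_1(x,x')$. The off-diagonal part of $\mathbb E\Lambda^2$ is thus at most
$$(1+o(1))(t\nu^\circ/2)^2\,\mathbb ER_1\le(1+o(1))(t\nu^\circ/2)^2.$$
For the diagonal, use $\psi\le1/(\eta|v|)$ and $Y\le2(1+n^2|\Pi_va'|)$. Its contribution is $O(\nu^\circ n^4/\eta)=o((\nu^\circ)^2)$. Chebyshev's inequality completes Step 2.

**Step 3: The Poisson limit.** Given $G^\circ$, two good vertices both satisfy (R2) with probability at most $C(\eta\log n)^2/\sqrt{1-q^2}$. By (10) and Lemma 2.3, the expected number of pairs of regular vertices with $|q|\ge n^{-1/4}$ is at most
$$C(\eta\nu^\circ\log n)^2e^{-c\sqrt n}=o(1).$$
Condition on $(G^\circ,a')$. W.h.p. there is no such pair, $|a'|\le2\sqrt n$, and $\Lambda=(1+o(1))t\nu^\circ/2$. Put $\epsilon=s/(t\nu^\circ)$ and
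$$W=\#\{x\text{ regular}:|a^{\mathsf T}v|\le\epsilon Y(x,a')\}.$$

The variables $a^{\mathsf T}v/(\eta|v|)$, for regular $x$, are jointly normal with unit variances. Their means are at most $\log n$ in absolute value, and their correlations are at most $n^{-1/4}$ in absolute value. On this scale, the intervals defining $W$ have length $O(n^{-8})$.

For each fixed $l$, the joint density of any $l$ of these variables on their intervals is therefore $1+o(1)$ times the product of the marginal densities at zero, uniformly. So $l$ distinct regular vertices are all counted with probability
$$(1+o(1))\prod2\epsilon\,\psi(x)Y(x,a').$$
The factors are uniformly $o(1)$, and their sum over all regular vertices is $2\epsilon\Lambda\to s$. Thus the $l$th conditional factorial moment of $W$ tends to $s^l$. It follows that $W$ converges to the Poisson law with mean $s$.

**Step 4: Producing critical pairs.** W.h.p. $\|G^\circ\|\le3\sqrt n$ and $|a-a'|\le4\eta\sqrt n$. For regular $x$ and any $i_0\in I$,
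$$z^j=e_j-e_{i_0}-\Gamma^{-1}G^\circ(e_j-e_{i_0}).$$
Hence $|z^j|\le n^3$ and $w_j(a)-w_j(a')=o(1)$.

Suppose that $x$ is counted by $W$. Choose $j\notin I$ maximizing $-\operatorname{sign}(a^{\mathsf T}v)w_j(a)$, and put $\omega=-a^{\mathsf T}v/w_j(a)$. By (R3) and (13), almost surely
$$0<\omega\le\frac{\epsilon}{\sqrt{2\log n}-2}=(1+o(1))s\delta_*.$$
The point $x+\omega z^j$ satisfies (14). It is nonnegative by (G3), since $\omega|z^j|$ is exponentially small. It is therefore a vertex of $P$ with basis $I\cup\{j\}$ and $j$th component $\omega$.

By (14), the coefficients in its $j$th dictionary row are $w_i(a)/w_j(a)\le1$. So $(I\cup\{j\},j)$ is critical. Different vertices $x$ have different bases $I$ and give different pairs. Thus $Z(s')\ge W$ w.h.p. ∎

*Proof of Theorem 3.3.* Fix $s<s'$ and write $Z=Z(s')$. Lemma 3.5 gives
$$\liminf\Pr(Z\ge1)\ge1-e^{-s},\qquad\liminf\mathbb E(Z-1)_+\ge s-1+e^{-s}.$$
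Since $\Pr(Z\ge1)=\mathbb EZ-\mathbb E(Z-1)_+$, Lemma 3.4 gives
$$\limsup\Pr(Z\ge1)\le s'-s+1-e^{-s}.$$
Let $s\uparrow s'$ and use (12). The statement with $N$ follows from (11). ∎

## 4 Comparison of the bounds

Write $Y_n=\Theta_P(Y'_n)$ if both $Y_n/Y'_n$ and $Y'_n/Y_n$ are bounded in probability.

**Theorem 4.1** *In the model (2), with $m/n$ converging to a limit in $(0,1)$,*
$$\gamma/\delta=\Theta_P\big(N\sqrt{n\log n}\big),\qquad U=\Theta_P\big(n^{7/2}\sqrt{\log n}\,N\big).$$
*Moreover, the following hold w.h.p.*

1. *Under every positive rescaling of the variables, even one chosen with knowledge of $A$, the rescaled problem has $\gamma/\delta\ge\sqrt nN$ and $U\ge n^{7/2}N$.*
2. *Without rescaling, $U\le e^{-cn}V(m,n)$.*

*Proof.* The orders follow from Theorems 3.2 and 3.3, since $\log N=(\Psi+o(1))n$ in probability.

Let $j$ be a coordinate in which $\delta$ is attained. Rescaling multiplies the largest and smallest positive vertex values of $x_j$ by the same factor. The rescaled ratio is therefore at least $\gamma_j/\delta\ge c\gamma/\delta$. This proves the first statement, because the factor $\sqrt{\log n}$ absorbs the constants.

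For the second, McMullen's bound is
$$V(m,n)=\binom{n-\lfloor(d+1)/2\rfloor}m+\binom{n-\lfloor(d+2)/2\rfloor}m=e^{n\Psi_V+O(\log n)},$$
where $\Psi_V=-\alpha\log p-\frac\rho2\log(1-p)$ and $p=\alpha/(\alpha+\rho/2)$. Both exponents are continuous in $\alpha$, so it suffices to prove $\Psi<\Psi_V$.

For $s>0$, the maximum of $\Phi(\cdot)+\varphi(\cdot)/s$ is $M_s=\Phi(s)+\varphi(s)/s$. As $M_s$ decreases from $\infty$ to $1$, we can choose $s$ with $M_s=1/p$. By concavity of the logarithm,
$$\Psi=\alpha\log\frac{\Phi(t)}\alpha+\rho\log\frac{\varphi(t)}{\rho s}+\rho\log(\sqrt{2\pi}s)\le\alpha\log M_s+\frac\rho2\log(2\pi s^2M_s^2).$$
The function $\sigma(s)=s\Phi(s)+\varphi(s)$ is strictly log-concave, because
$$\sigma'^2-\sigma\sigma''=\Phi(s)^2\operatorname{Var}(\xi\mid\xi<s)>0.$$
Hence $s^2M_s(M_s-1)=\sigma(s)\sigma(-s)<\sigma(0)^2=1/(2\pi)$. This says that $2\pi s^2M_s^2<1/(1-p)$, and therefore $\Psi<\Psi_V$. ∎

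For example, when $n=2m$ we have $t\approx0.506$, $\Psi\approx0.446$ and $\Psi_V\approx0.477$. The bound $U$ is then exponentially smaller than $V(m,n)$, in line with the experiments of [11], and yet it is larger than the number of vertices.

Theorem 3.3 also sharpens the estimate of Rademacher and Shu. The *vertex–facet distance* of a polytope is the least distance from the hyperplane of a facet to a vertex outside that facet.

**Corollary 4.2** *Let $d/n$ converge to a limit in $(0,1)$. The convex hull of $n$ independent standard normal points in $\mathbb R^d$ has vertex–facet distance $\Theta_P(1/(N\sqrt{\log n}))$, where $N$ is its number of facets.*

*Proof.* Let the points $p_i$ be the rows of $H$, and let $L$ be the projection of the column space of $H$ onto $e^\perp$. Then $L$ is uniformly distributed. W.h.p. every $p_j$ is a vertex, because $|p_j|^2>p_i^{\mathsf T}p_j$ for all $i\ne j$.

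For a facet with unit outer normal $u$, the distances from the points to its hyperplane form a vector $z=z_0e-Hu$. The map $z\mapsto nz/\|z\|_1$ gives a bijection from the facets to the vertices of $P$.

Since $z$ has $d$ zeros, $|z_0|\sqrt d\le\|H\|$, and so $|z|\le C\sqrt n$. Also $|z|\ge\operatorname{dist}(Hu,\mathbb Re)\ge c\sqrt n$, by the singular value bound applied in $e^\perp$. Lemma 3.1 then gives $c\le\|z\|_1/n\le C$ for all facets simultaneously, w.h.p. The vertex–facet distance is therefore within constant factors of $\delta$. ∎

These results concern the global parameters $\delta$ and $\gamma$ in the model (2). They do not cover structured problems, or the regimes $m/n\to0$ and $m/n\to1$. Nor do they determine the surrogates of [11], which use only the vertices that the algorithm visits. Finding the size of those surrogates on the same random problems remains open.

## References

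[1] F. Affentranger and R. Schneider, Random projections of regular simplices, *Discrete Comput. Geom.* 7 (1992), 219–226.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] Y. M. Baryshnikov and R. A. Vitale, Regular simplices and Gaussian samples, *Discrete Comput. Geom.* 11 (1994), 141–147.

[4] E. Bolthausen, An estimate of the remainder in a combinatorial central limit theorem, *Z. Wahrsch. Verw. Gebiete* 66 (1984), 379–386.

[5] C. Borgs, J. Chayes and B. Pittel, Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms* 19 (2001), 247–288.

[6] K. J. Böröczky, G. Lugosi and M. Reitzner, Facets of high-dimensional Gaussian polytopes, arXiv:1808.01431.

[7] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

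[8] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Math. USSR-Izv.* 11 (1977), 317–333.

[9] T. Kitahara and S. Mizuno, Klee–Minty's LP and upper bounds for Dantzig's simplex method, *Oper. Res. Lett.* 39 (2011), 88–91.

[10] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Program.* 137 (2013), 579–586.

[11] T. Kuno, Y. Sano and T. Tsuruda, Computing Kitahara–Mizuno's bound on the number of basic feasible solutions generated with the simplex algorithm, *Optim. Lett.* 12 (2018), 933–943.

[12] B. Leroux and L. Rademacher, Estranged facets and $k$-facets of Gaussian random point sets, arXiv:2307.00687.

[13] P. McMullen, The maximum numbers of faces of a convex polytope, *Mathematika* 17 (1970), 179–184.

[14] L. Rademacher and C. Shu, The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes, *Math. Stat. Learn.* 5 (2022), 273–310; arXiv:2009.12685.

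[15] A. Sankar, D. A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, *SIAM J. Matrix Anal. Appl.* 28 (2006), 446–476.

[16] Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249.

[17] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.* 36 (2011), 593–603.
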